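\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\nH}{\mathcal{H}}
\newcommand{\nZ}{\mathcal{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\Ind}[1]{\mathbb{I}\left[ #1 \right]}
\newcommand{\cov}{\mathcal{N}_\infty(\mathcal{L}(\nH),\beta,n)}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Learning Guarantee for MACRO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main guarantee for MACRO, the
meta-algorithm of Zimin and Lampert for conditional risk minimization. The
original proof rests on a uniform deviation inequality obtained by sequential
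symmetrization. Ours applies Markov's inequality to one supermartingale per
subroutine, and it gives a smaller failure probability. The approximation term
is $4\varepsilon$: we show that the $2\varepsilon$ printed in the original
statement is incorrect and that $4\varepsilon$ cannot be improved. For online
subroutines, the first step of our argument removes covering numbers from the
guarantees altogether.
\end{abstract}

\section{Introduction}
In \emph{conditional risk minimization (CRM)}, a learner observes a stochastic
process and looks for a hypothesis with small expected loss on the next
observation, given the past. The meta-algorithm MACRO of Zimin and
Lampert~\cite{macro} does so by grouping time steps with similar conditional
distributions and running one learning subroutine per group. Their main
theorem~\cite[Theorem~1]{macro} bounds its excess conditional risk when the
subroutines perform empirical risk minimization (ERM).

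The algorithm is elementary, but its analysis is not. It reduces the excess risk
to a two-sided uniform deviation, takes a union bound over the possible sizes of
each group, and then invokes a concentration inequality for data-dependent
weights~\cite[Lemma~4]{crm}. Most of the work lies in that inequality, which
requires a decoupled tangent sequence and a symmetrization of both the data and
the weights along random trees.

In this work we show that none of these steps is needed. We use two
observations. First, a subroutine can be compared with the hypothesis that was
best \emph{when the subroutine was started}. This hypothesis is fixed before any
of the subroutine's data arrives. Second, there is an explicit supermartingale
that starts below the covering number and becomes exponentially large whenever
a much worse hypothesis fits the data as well as this one does. The resulting
proof uses no outside result beyond the inequalities of Jensen and Markov.

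\paragraph{Related work}
Sequential covering numbers and sequential symmetrization are due to Rakhlin,
Sridharan and Tewari~\cite{rst}. Symmetrization is the usual route to uniform
bounds for general dependent data, see, e.g.,~\cite{km,rs,crm}.

Our supermartingale is built from a weighted, variable-depth version of the
\emph{contextual Shtarkov sum}, which Liu, Attias and Roy~\cite{lar} introduced,
extending~\cite{shtarkov}, to characterize regret under the logarithmic loss.
The way we bound it by a covering number, Lemma~\ref{lem:potential}(c), is
adapted from their proof. Using an extremal value over trees as a potential is
the idea of the Burkholder method, see~\cite{frs}. Deriving tail bounds from
regret bounds is studied in~\cite{rs}, and products of linear factors are
standard in concentration by betting~\cite{oj,wr}. The step that we have not seen
elsewhere is inequality~\eqref{eq:step}, which passes from binary trees to an
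arbitrary process and thereby replaces symmetrization. For online subroutines we
follow the online-to-batch arguments of Cesa-Bianchi, Conconi and
Gentile~\cite{ccg}.

\section{Conditional Risk Minimization}
We keep the setting of~\cite{macro}. A process $\bz_1,\bz_2,\dots$ takes values
in $\nZ$, and each hypothesis $h\in\nH$ suffers a loss $\ell(h,z)\in[0,1]$ on
$z\in\nZ$. Let $\E_t$ denote the expectation under the conditional distribution
given $\bz_{1:t}=(\bz_1,\dots,\bz_t)$. The conditional risk and the excess risk
are
\[
R_t(h)=\E_t[\ell(h,\bz_{t+1})],
\qquad
\Delta_n(h)=R_n(h)-\inf_{h'\in\nH}R_n(h').
\]
We write $\cov$ for the sequential covering number of
$\mathcal{L}(\nH)=\{\ell(h,\cdot):h\in\nH\}$, whose definition is recalled in the
supplementary material. As in~\cite{macro}, suprema and choices of hypotheses are
taken to be measurable.

\subsection{Discrepancies}
Two time steps are compared through their \emph{pairwise discrepancy},
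$d_{i,j}=\sup_{h\in\nH}|R_{i-1}(h)-R_{j-1}(h)|$.

\begin{assumption}\label{ass}
For all $i<t$, the learner can compute from $\bz_{1:t-1}$ a value
$M_{t,i}\ge d_{t,i}$.
\end{assumption}

This is the assumption of~\cite{macro} in the form in which the algorithm uses
it. It is written there with $\bz_{1:t}$, but MACRO evaluates $M_{t,i}$ before
it observes $\bz_t$.

\section{Guarantees for the Meta-Algorithm}
In this section we recall MACRO and state our results. All proofs are given in
the supplementary material.

\subsection{The Algorithm}
MACRO has a threshold $\varepsilon$ and a list of subroutines with starting times
$\tau_1,\tau_2,\dots$. At step $t$ it marks every subroutine $j$ with
$M_{t,\tau_j}\le\varepsilon$. If there is none, it starts and marks a new one,
with $\tau_j=t$. It predicts with the closest marked subroutine, observes
$\bz_t$, and updates all marked subroutines with this point.

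Let $C_{j,n}=\{t_{j,1}<t_{j,2}<\dots\}$ be the set of steps up to $n$ at which
subroutine $j$ is updated, and let $s_{j,n}=|C_{j,n}|$. The hypothesis that MACRO
applies to $\bz_{n+1}$ is $h_n$, and $I_n$ is the subroutine that supplies it.

\paragraph{Exceptional sets.}
The guarantees of~\cite{macro} hold up to the probability of the complement of
\[
E_{k,m}=\Big\{|\supp(I_n)|\le k\ \wedge\ \min_{j\in\supp(I_n)}s_{j,n}\ge m\Big\},
\]
where $\supp(I_n)$ is the support of the random variable $I_n$. We use this event
only through the union bound: for any event $F$,
\begin{equation}\label{eq:union}
\PP{F}\le k\max_j\PP{F\wedge I_n=j\wedge s_{j,n}\ge m}+\PP{E_{k,m}^c}.
\end{equation}

\subsection{Subroutines}
\paragraph{Empirical risk minimization.}
With ERM subroutines, $h_n$ minimizes $\sum_{t\in C_{I_n,n}}\ell(h,\bz_t)$ over
$\nH$. The main theorem is the following.

\begin{theorem}\label{thm:erm}
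For all $k,m\ge1$, $\alpha\in[0,1]$ and $\beta\in[0,\alpha/2]$, MACRO with ERM
subroutines satisfies
\[
\PP{\Delta_n(h_n)>\alpha+4\varepsilon}
\le k\,\cov\,e^{-\frac12m(\alpha-2\beta)^2}+\PP{E_{k,m}^c}.
\]
\end{theorem}

For $\beta\le\alpha/4$, the right-hand side is at most the one
in~\cite[Theorem~1]{macro}, which is
\begin{equation}\label{eq:original}
\frac{2k\,\cov}{(\alpha-4\beta)^2}\,e^{-\frac12m(\alpha-4\beta)^2}+\PP{E_{k,m}^c}.
\end{equation}
The accuracy is printed in~\cite{macro} as $\alpha+2\varepsilon$. However, the
proof there drops a factor of two that is present in its first line, and the
accuracy it supports is $2\alpha+4\varepsilon$. Theorem~\ref{thm:erm} recovers
the claimed dependence on $\alpha$. The claimed dependence on $\varepsilon$
cannot be recovered: an example in the supplementary material shows that the
bound~\eqref{eq:original} fails at accuracy $\alpha+a\varepsilon$ for every
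$a<4$. To obtain the accuracy $\alpha+2\varepsilon$, one runs MACRO with threshold
$\varepsilon/2$.

\paragraph{Online learning.}
The same choice of comparator simplifies the two companion theorems
of~\cite{macro}. Let $h_{j,i}\in\nH$ be the hypothesis of an online subroutine
$j$ after $i$ updates. Its regret is
\[
W_{j,n}=\sum_{i=1}^{s_{j,n}}\ell(h_{j,i-1},\bz_{t_{j,i}})
-\inf_{h\in\nH}\sum_{i=1}^{s_{j,n}}\ell(h,\bz_{t_{j,i}}).
\]
In the next two statements we abbreviate $s=s_{I_n,n}$.

\paragraph{Convex losses.}
Here the output is the average $h_n=\frac1s\sum_{i=1}^sh_{I_n,i}$.

\begin{theorem}\label{thm:convex}
For a convex loss and all $k,m\ge1$ and $\alpha\in[0,1]$, the averaged output
satisfies
\[
\PP{\Delta_n(h_n)>\alpha+W_{I_n,n}/s+4\varepsilon}
\le k\,e^{\alpha-\frac12m\alpha^2}+\PP{E_{k,m}^c}.
\]
\end{theorem}

This implies~\cite[Theorem~2]{macro}, where the first term on the right contains
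a covering number and is never smaller than $16k\,e^{-m\alpha^2/8}$.

\paragraph{Non-convex losses.}
Fix $\delta\in(0,1]$ and let $L_s=\log(s^3(s+1)/\delta)$. The output is the
hypothesis $h_{I_n,i}$, $1\le i\le s$, with the smallest score $\tilde R_i+b_i$,
where
\[
\tilde R_i=\frac1{s-i}\sum_{l=i+1}^s\ell(h_{I_n,i},\bz_{t_{I_n,l}}),
\qquad
b_i=\sqrt{\frac{L_s}{2(s-i+1)}},
\]
and the empty average $\tilde R_s$ is read as $0$.

\begin{theorem}\label{thm:nonconvex}
Let $U_s=2\sqrt{L_s/s}+2\sqrt{\log(s^2/\delta)/s}$. For all $k,m\ge1$, the
score-based output satisfies
\[
\PP{\Delta_n(h_n)>W_{I_n,n}/s+U_s+6\varepsilon}\le k\delta/m+\PP{E_{k,m}^c}.
\]
\end{theorem}

Here $U_s$ is the deviation term of~\cite[Theorem~3]{macro} with the covering
number and its scale removed. That theorem is printed without a term in
$\varepsilon$, but the same example shows that one is necessary. We do not claim
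that the constant $6$ is optimal.

\section{Conclusion}
We proved the guarantee for MACRO without symmetrization, with a smaller failure
probability and with the optimal constant in front of $\varepsilon$. The central
estimate, Lemma~\ref{lem:main}, uses only that the decision to keep a point is
made before the point is seen. It therefore also applies to other learners that
select their training data in this way.

\newpage
\section*{Supplementary material}
We first recall the covering numbers of~\cite{rst}. A \emph{tree} is a finite
rooted tree in which each inner node $x$ has two children, $+$ and $-$, and a
label $z_x\in\nZ$. The depth of a leaf $y$ is denoted by $|y|$, and a tree is
\emph{complete} if all its leaves have the same depth.

\begin{definition}[Sequential covering number]
A set $V$ of real functions on the inner nodes of a tree is a
\emph{$\beta$-cover} if for each $h\in\nH$ and each leaf $y$, some $v\in V$
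satisfies $|\ell(h,z_x)-v(x)|\le\beta$ at all ancestors $x$ of $y$. The number
$\cov$ is the least $N$ such that every complete tree of depth $n$ has a
$\beta$-cover of size at most $N$.
\end{definition}

\paragraph{The comparator.}
Fix $\eta>0$. We prove each theorem with $\eta$ added to the accuracy. This
suffices, since the events are defined by strict inequalities and we can let
$\eta\downarrow0$. Let $\rho_j=R_{\tau_j-1}$ be the risk at the start of
subroutine $j$. Choose $h_j^*\in\nH$, depending only on $\rho_j$, with
$\rho_j(h_j^*)\le\inf_h\rho_j(h)+\eta$. The past $\bz_{1:t-1}$ determines whether
$t\in C_{j,n}$. If so, it also determines $h_j^*$, because then $\tau_j\le t$.

\begin{lemma}\label{lem:comparator}
If $I_n=j$, then for all $h\in\nH$ and $t\in C_{j,n}$,
\[
\Delta_n(h)\le\rho_j(h)-\rho_j(h_j^*)+2\varepsilon+\eta
\le R_{t-1}(h)-R_{t-1}(h_j^*)+4\varepsilon+\eta.
\]
\end{lemma}
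\begin{proof}
Subroutine $j$ is marked at steps $n+1$ and $t$. By Assumption~\ref{ass}, both
$R_n$ and $R_{t-1}$ are therefore uniformly within $\varepsilon$ of $\rho_j$.
\end{proof}

\paragraph{The potential.}
Fix $\theta\in[0,\frac12]$ and $\beta\ge0$, and put
\[
p_z(h)=2\theta\,\ell(h,z)\in[0,1],\qquad c=1+4\theta\beta.
\]
Each $h$ defines a random walk from the root of a tree: at a node labeled $z$, it
moves to $+$ with probability $p_z(h)$ and to $-$ otherwise. Let $\pi_h(y)$ be
the probability that it ends in the leaf $y$. For a bounded function
$w:\nH\to[0,\infty)$, define
\[
\Phi_r(w)=\sup_{\text{trees of depth}\,\le r}\ \sum_{\text{leaves }y}
c^{-|y|}\,\sup_{h\in\nH}w(h)\pi_h(y).
\]

\begin{lemma}\label{lem:potential}
The potential has the following properties.
\begin{itemize}
\item[(a)] $\sup_hw(h)=\Phi_0(w)\le\Phi_1(w)\le\cdots$. Each $\Phi_r$ is monotone,
positively homogeneous and subadditive, and $\Phi_r(\E w)\le\E\Phi_r(w)$ for
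random $w$.
\item[(b)] $\Phi_r(wp_z)+\Phi_r(w(1-p_z))\le c\,\Phi_{r+1}(w)$ for every $z\in\nZ$.
\item[(c)] $\Phi_n(1)\le\cov$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The only tree of depth $0$ is a single leaf, and the set of trees grows with
$r$. The other claims hold because $\Phi_r$ is a supremum of linear maps
$w\mapsto\sum_ya_yw(h_y)$ with $a_y\ge0$.

(b) Join any two trees of depth at most $r$ under a new root labeled $z$. The sum
for $w$ on the new tree is $1/c$ times the total of the sum for $wp_z$ on the $+$
subtree and the sum for $w(1-p_z)$ on the $-$ subtree.

(c) A tree of depth at most $n$ can be extended to a complete one, so it has a
$\beta$-cover $V$ with $|V|\le\cov$. After clipping, each $v\in V$ has values in
$[0,1]$. Let $\pi_v$ be the distribution of the final leaf of the walk that moves
from $x$ to $+$ and $-$ with probabilities
\[
\frac{2\theta(v(x)+\beta)}{c}
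\quad\text{and}\quad
\frac{1-2\theta(v(x)-\beta)}{c}.
\]
These are nonnegative and add up to one. If $v$ is $\beta$-close to the losses of
$h$ on the path to $y$, then $c^{-|y|}\pi_h(y)\le\pi_v(y)$, factor by factor.
Hence
$\sum_yc^{-|y|}\sup_h\pi_h(y)\le\sum_{v\in V}\sum_y\pi_v(y)=|V|$.
\end{proof}

The next lemma says that a hypothesis that is worse than the comparator at every
update is unlikely to look as good on the data.

\begin{lemma}\label{lem:main}
Let $C\subseteq\{1,\dots,n\}$ and $h^*\in\nH$ be random. Suppose that
$\bz_{1:t-1}$ determines whether $t\in C$ and, if so, determines $h^*$. Let
$\alpha\in[0,1]$ and $\beta\in[0,\alpha/2]$, and put
$g_t(h)=\ell(h,\bz_t)-\ell(h^*,\bz_t)$. Call $h$ \emph{misleading} if
\[
R_{t-1}(h)>R_{t-1}(h^*)+\alpha\ \text{ for all }t\in C,
\qquad\text{but}\qquad
\sum_{t\in C}g_t(h)\le0.
\]
Then
$\PP{|C|\ge m\wedge\text{some }h\in\nH\text{ is misleading}}
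\le\cov\,e^{-\frac12m(\alpha-2\beta)^2}$.
\end{lemma}
\begin{proof}
Let $\gamma=\alpha-2\beta$, and use the potential with
$\theta=\gamma/(1+\gamma^2)\le\frac12$. Define weights on $\nH$ by $w_0=1$, by
$w_t=w_{t-1}$ for $t\notin C$, and for $t\in C$ by
\[
w_t=u_t\,\frac{1-\theta g_t}{1-\theta\gamma},
\qquad\text{where}\qquad
u_t(h)=w_{t-1}(h)\,\Ind{R_{t-1}(h)>R_{t-1}(h^*)+\alpha}.
\]
We claim that for all $r\ge0$,
\begin{equation}\label{eq:step}
\E_{t-1}\Phi_r(w_t)\le\Phi_{r+1}(w_{t-1}).
\end{equation}
Condition on $\bz_{1:t-1}$. If $t\notin C$, the claim follows from
Lemma~\ref{lem:potential}(a). If $t\in C$, then $h^*$ and $u_t$ are fixed. Write
$A=\Phi_r(u_t)$, $B=\Phi_{r+1}(u_t)$ and $p=p_{\bz_t}$. Since
$2(1-\theta g_t)=(1+p(h^*))+(1-p)$, subadditivity and
Lemma~\ref{lem:potential}(b) give
\begin{align*}
2(1-\theta\gamma)\,\Phi_r(w_t)
&\le(1+p(h^*))A+\Phi_r(u_t(1-p))\\
&\le(1+p(h^*))A+cB-\Phi_r(u_tp).
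\end{align*}
We have $\E_{t-1}p=2\theta R_{t-1}$, so Lemma~\ref{lem:potential}(a) and the
indicator in $u_t$ yield
\[
\E_{t-1}\Phi_r(u_tp)\ge\Phi_r(2\theta u_tR_{t-1})
\ge2\theta\,(R_{t-1}(h^*)+\alpha)A.
\]
When we take expectations, the terms with $h^*$ cancel. As $2\theta\alpha\le1$ and
$A\le B$, what remains is
\[
2(1-\theta\gamma)\,\E_{t-1}\Phi_r(w_t)
\le(1-2\theta\alpha)A+(1+4\theta\beta)B
\le2(1-\theta\gamma)B.
\]
Finally, $B\le\Phi_{r+1}(w_{t-1})$ by monotonicity, which proves~\eqref{eq:step}.
Thus $\Phi_{n-t}(w_t)$ is a supermartingale, and by Lemma~\ref{lem:potential}(c),
\begin{equation}\label{eq:mean}
\E\sup_hw_n(h)=\E\Phi_0(w_n)\le\Phi_n(1)\le\cov.
\end{equation}

Now suppose that $|C|\ge m$ and that $h$ is misleading, so that all its
indicators equal one. A concave function lies above its chords, hence
\[
\log(1-\theta x)\ge\frac12\log(1-\theta^2)-\frac x2\log\frac{1+\theta}{1-\theta}
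\qquad\text{for }x\in[-1,1].
\]
Summing over $x=g_t(h)$, $t\in C$, and using $\sum_{t\in C}g_t(h)\le0$, we obtain
\[
w_n(h)\ge\left(\frac{1-\theta^2}{(1-\theta\gamma)^2}\right)^{|C|/2}
=(1+\gamma^2+\gamma^4)^{|C|/2}\ge e^{m\gamma^2/2},
\]
because $1+x+x^2\ge e^x$ on $[0,1]$. Markov's inequality and~\eqref{eq:mean}
complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Fix $j$, and take $C=C_{j,n}$ and $h^*=h_j^*$. Suppose that $I_n=j$ and
$\Delta_n(h_n)>\alpha+4\varepsilon+\eta$. Then $h_n$ is misleading: the first
condition holds by Lemma~\ref{lem:comparator}, and the second because $h_n$
minimizes the empirical risk on $C$. The theorem follows from
Lemma~\ref{lem:main} and~\eqref{eq:union}.
\end{proof}

\paragraph{The term $4\varepsilon$ is necessary.}
Let $\nZ=[0,1]^2$, and let $\nH$ consist of two hypotheses whose losses are the
two coordinates. All covering numbers are then at most $2$. For
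$0<\kappa<\varepsilon\le\frac14$ and $n>2\varepsilon/\kappa$, consider the
deterministic process
\[
\bz_1=(3\varepsilon-\kappa,\ \varepsilon),\qquad
\bz_2=\dots=\bz_n=(2\varepsilon-\kappa,\ 2\varepsilon),\qquad
\bz_{n+1}=(4\varepsilon-\kappa,\ 0),
\]
with $M_{t,i}=d_{t,i}$. Since $d_{t,1}=\varepsilon$ for $2\le t\le n+1$, MACRO
starts a single subroutine and $E_{1,n}$ is certain. The total loss of the first
hypothesis minus that of the second is $2\varepsilon-n\kappa<0$. ERM therefore
returns the first, and $\Delta_n(h_n)=4\varepsilon-\kappa$.

Given $a<4$, choose $\alpha,\kappa>0$ with $\alpha+\kappa<(4-a)\varepsilon$. Then
$\Delta_n(h_n)>\alpha+a\varepsilon$ with probability one,
whereas~\eqref{eq:original} with $k=1$, $m=n$ and $\beta=0$ is below one for large
$n$. An online subroutine that always outputs the first hypothesis has zero
regret and the same excess risk, so Theorems~\ref{thm:convex}
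and~\ref{thm:nonconvex} also need a term of at least $4\varepsilon$.

\paragraph{Online subroutines.}
The remaining proofs do not use the potential. They need only
Lemma~\ref{lem:comparator} and the martingale form of Hoeffding's
inequality~\cite{hoeffding}. It states that if $Y_t$ is a function of $\bz_{1:t}$
with $\E_{t-1}Y_t=0$ that lies in an interval of length $a_t$ determined by
$\bz_{1:t-1}$, then for every real $\lambda$,
\begin{equation}\label{eq:hoeffding}
\E\exp\Big(\lambda\sum_{t=1}^nY_t-\frac{\lambda^2}8\sum_{t=1}^na_t^2\Big)\le1.
\end{equation}
In particular, if $\sum_ta_t^2\le\sigma^2$ for a constant $\sigma$, then
$\PP{\sum_tY_t>x}\le e^{-2x^2/\sigma^2}$ for $x\ge0$.

Fix $j$ and write $s=s_{j,n}$. For $t=t_{j,i}\in C_{j,n}$, let
\[
X_t=\big(R_{t-1}(h_{j,i-1})-R_{t-1}(h_j^*)\big)
-\big(\ell(h_{j,i-1},\bz_t)-\ell(h_j^*,\bz_t)\big),
\]
and let $X_t=0$ otherwise. These variables satisfy the conditions
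of~\eqref{eq:hoeffding} with $a_t=2\,\Ind{t\in C_{j,n}}$. On the event $I_n=j$,
the second inequality of Lemma~\ref{lem:comparator} and the definition of regret
give
\begin{equation}\label{eq:online}
\sum_{i=0}^{s-1}\big(\rho_j(h_{j,i})-\rho_j(h_j^*)\big)
\le2\varepsilon s+W_{j,n}+\sum_tX_t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Suppose that $I_n=j$ and $s\ge m$. By convexity and $0\le\Delta_n\le1$ on $\nH$,
and then by Lemma~\ref{lem:comparator} and~\eqref{eq:online},
\[
s\,\Delta_n(h_n)\le1+\sum_{i=0}^{s-1}\Delta_n(h_{j,i})
\le1+s(4\varepsilon+\eta)+W_{j,n}+\sum_tX_t.
\]
If $\Delta_n(h_n)>\alpha+W_{j,n}/s+4\varepsilon+\eta$, then $\sum_tX_t>s\alpha-1$,
and so $\alpha\sum_tX_t-s\alpha^2/2\ge m\alpha^2/2-\alpha$.
By~\eqref{eq:hoeffding} with $\lambda=\alpha$ and Markov's inequality, this has
probability at most $e^{\alpha-m\alpha^2/2}$. Now apply~\eqref{eq:union}.
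\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Fix $j$ and an integer $s\ge m$. By~\eqref{eq:union}, it suffices to bound the
probability of a failure with $I_n=j$ and $s_{j,n}=s$ by $\delta/(s(s+1))$, since
these bounds add up to $\delta/m$. No failure is possible for $s\le40$. Indeed,
for $s=1$ we have $W_{j,n}\ge0$ and $U_1>1$, and for $2\le s\le40$ we have
$W_{j,n}/s\ge-1$ and $U_s\ge6.8\sqrt{(\log s)/s}\ge2$.

Let $s>40$. All martingale sums below run over the first $s$ updates of
subroutine $j$, and updates that do not occur by time $n$ contribute zero. For
$1\le i<s$, put
\[
D_i=\frac1{s-i}\sum_{l=i+1}^s
\big(\ell(h_{j,i},\bz_{t_{j,l}})-R_{t_{j,l}-1}(h_{j,i})\big).
\]
When $I_n=j$ and $s_{j,n}=s$, we have
$|\tilde R_i-D_i-\rho_j(h_{j,i})|\le\varepsilon$. The inequality
$\rho_j(h_{j,i})\le\tilde R_i+b_i+\varepsilon$ is trivial if $b_i\ge1$, which
includes $i=s$. Otherwise it can fail only if $-D_i>b_i$, which has probability at
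most $e^{-2(s-i)b_i^2}=e^{2b_i^2-L_s}\le e^{2-L_s}$.

Suppose that it holds for all $i$. The smallest score is at most the average
score, and $\frac1s\sum_ib_i\le\sqrt{2L_s/s}$. Therefore
\[
\rho_j(h_n)\le\frac1s\sum_{i=0}^{s-1}\rho_j(h_{j,i})
+\frac1s\sum_{i=1}^{s-1}D_i+\sqrt{2L_s/s}+2\varepsilon.
\]
With $Y=\frac1s(\sum_iD_i+\sum_tX_t)$, Lemma~\ref{lem:comparator}
and~\eqref{eq:online} turn this into
\[
\Delta_n(h_n)\le W_{j,n}/s+\sqrt{2L_s/s}+6\varepsilon+\eta+Y.
\]
The increment of $Y$ at the $l$-th update lies in an interval of length
$q_l+2/s$, where $q_l=\frac1s\sum_{1\le i<l}\frac1{s-i}$. We have $\sum_lq_l\le1$
and, by the triangle inequality,
$\|q\|_2\le\frac1s\sum_{i=1}^{s-1}(s-i)^{-1/2}\le2/\sqrt s$. Hence
$\sum_l(q_l+2/s)^2\le12/s$. A failure requires
\[
Y>U_s-\sqrt{2L_s/s}\ge(4-\sqrt2)\sqrt{\log(s^2/\delta)/s},
\]
which has probability at most $(\delta/s^2)^{1.1}$, as $(4-\sqrt2)^2/6>1.1$. For
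$s>40$, the total $s\,e^{2-L_s}+(\delta/s^2)^{1.1}$ is at most $\delta/(s(s+1))$.
\end{proof}

\end{document}
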